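# On the value of complex quadratic optimization problems guaranteed by the moduli of their coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a Hermitian form $z^HQz$ with zero diagonal, and ask what value the moduli of the entries of $Q$ guarantee, whatever their phases. For variables on the unit circle, we determine the best lower bound that is nondecreasing in the moduli. It is the same for the problem and for its semidefinite programming (SDP) relaxation. The reason is that every scaled diagonally dominant complex correlation matrix can be rounded with no loss. In particular, the optimum in $n\ge2$ variables is at least $\sqrt{n/(n-1)}\,\|Q\|_F$, and this is tight. For variables that are $k$th roots of unity, we show that the best dimension-free constant in front of $\|Q\|_F$ is $1/\sqrt2$ for $k=3$, is $\sqrt{2/3}$ for $k=4$, and is exactly $1$, the constant of the relaxation, for every $k\ge7$. The cases $k=5,6$ remain open.

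**Keywords** Hermitian quadratic functions · Complex cut polytope · Semidefinite relaxation · Diagonal dominance

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27

## 1 Introduction

The analysis of an SDP relaxation with an indefinite objective often needs a lower bound on the optimal value in terms of the data. Let $\mathcal H_n$ be the space of $n\times n$ Hermitian matrices with zero diagonal, let $\Omega_k$ be the set of $k$th roots of unity, where $k\ge3$, and let $\Omega_\infty$ be the unit circle. For $Q\in\mathcal H_n$, we study the discrete and continuous problems

$$w_k(Q)=\max\{z^HQz:\ z\in\Omega_k^n\},\qquad 3\le k\le\infty,\tag{1}$$

and their common relaxation

$$w_{\rm SDP}(Q)=\max\{\operatorname{tr}(QZ):\ Z\succeq0,\ Z_{jj}=1\text{ for all }j\}.\tag{2}$$

A diagonal would only add a constant to both objectives. Thus $w_k(Q)$ is the advantage of an optimal solution over a uniformly random one.

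So, Zhang and Ye [10] gave an approximation guarantee for the continuous problem that depends on $Q$ through the moduli $|q_{ij}|$. It rests on their Lemma 4, whose proof uses a result of Alon et al. [1] to show that $w_\infty(Q)\ge C\|Q\|_F$ for an unspecified $C>0$. This suggests a question. *How large a value do the moduli really guarantee, and does the answer depend on whether one solves the discrete problem, the continuous problem or the relaxation?*

Our main result answers it for the continuous problem. For a nonnegative $A\in\mathcal H_n$, put

$$\gamma(A)=\min\Big\{\sum_id_i:\ d\ge0,\ d_id_j\ge a_{ij}^2\text{ for all }i\ne j\Big\},\tag{3}$$

and write $|Q|=(|q_{ij}|)$. We prove that $w_\infty(Q)\ge\gamma(|Q|)$, and that no better bound that is nondecreasing in the moduli holds, even for $w_{\rm SDP}$. Hence every such bound for the relaxation holds for the continuous problem with the same constant.

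For the discrete problem, let $c_k$ be the largest constant such that $w_k(Q)\ge c_k\|Q\|_F$ for all $n$ and all $Q\in\mathcal H_n$. Our main result gives $c_\infty=1$, and one might expect $c_k$ to reach this value only in the limit. Instead, we show that

$$c_3=1/\sqrt2,\qquad c_4=\sqrt{2/3},\qquad c_k=1\quad\text{for all }k\ge7.$$

By duality, these are statements about the complex cut polytope $\mathrm{CUT}_k^n=\operatorname{conv}\{zz^H:z\in\Omega_k^n\}$. For instance, $c_k$ is the largest radius of a Frobenius ball about $I$ in $I+\mathcal H_n$ that lies in $\mathrm{CUT}_k^n$ for every $n$. Earlier inner approximations shrink an arbitrary correlation matrix $I+X$ to $I+tX\in\mathrm{CUT}_\infty^n$. Dykema and Juschenko [5] obtain $t=6/(n^2-n)$ for $n\ge3$, and the rounding results of [7,10] give $t=\Omega(1/\log n)$. We show that no shrinking is needed if $I+X$ remains positive semidefinite under all changes of the phases of $X$. Valid inequalities for $\mathrm{CUT}_k^n$ and a full description of $\mathrm{CUT}_3^3$ are given by Sinjorgo, Sotirov and Anjos [9]. The corresponding distance problem for the real cut polytope was raised by Deza, Laurent and Poljak [4]. We know of no earlier determination of the complex constants.

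Gaussian rounding is not suited to our purpose, since it distorts correlations. We instead build a solution two coordinates at a time, with random steps that leave the moduli of the coordinates deterministic. The matrix decomposition we start from is the one in Boman et al. [3]. A single step is essentially the two-dimensional case of the complex rank-one decomposition of Huang and Zhang [6]. For matrices with bipartite support, the resulting inclusion can also be deduced from Pisier's interpolation theorem for regular operators [8]. In the discrete case we combine the continuous result with contraction of variables, a familiar device in lower bounds for MAX-CUT (see, e.g., [2]).

Section 2 presents the rounding algorithm, and Sect. 3 applies it to the continuous problem. Section 4 develops the contraction argument and treats $k=3,4$. Section 5 treats $k\ge7$, and Sect. 6 lists what remains open.

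## 2 Rounding without loss

We write $\mathrm i=\sqrt{-1}$. The following lemma describes one step of the algorithm.

**Lemma 1** *For any $y_1,y_2,v_1,v_2\in\mathbb C$, there is a two-valued complex random variable $g$ with $\mathrm Eg=0$ and $\mathrm E|g|^2=1$, both of whose values satisfy*

$$|y_l+v_lg|^2=|y_l|^2+|v_l|^2,\qquad l=1,2.$$

*Proof* The requirement is that $(u,h)=(g,|g|^2-1)$ solve

$$2\operatorname{Re}(\bar y_lv_lu)+|v_l|^2h=0,\qquad l=1,2.$$

These are two homogeneous real linear equations on $\mathbb C\times\mathbb R$, so they have a nonzero solution. Unless $v_1=v_2=0$, in which case every pair is a solution, a nonzero solution has $u\ne0$. We may therefore fix a solution with $|u|=1$.

The equation $t^2-ht-1=0$ has one positive and one negative root. Let $t$ take these values with probabilities such that $\mathrm Et=0$, and put $g=tu$. Then $(g,|g|^2-1)=t(u,h)$ is a solution, and its mean is zero. □

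Now let $X\in\mathcal H_n$ satisfy $\lambda_{\max}(|X|)\le1$. The Perron–Frobenius theorem, applied to each irreducible block, gives a positive vector $r$ with $|X|r\le r$. In other words, $I+X$ is scaled diagonally dominant.

**Algorithm**

*Step 1.* For each $i<j$ with $x_{ij}\ne0$, form the vector $v$ whose only nonzero entries are $v_i=\sqrt{|x_{ij}|r_j/r_i}$ and $v_j=\bar x_{ij}/v_i$. For each $i$, also form the vector whose $i$th entry is $\sqrt{1-(|X|r)_i/r_i}$ and whose other entries vanish.

*Step 2.* Start with $y=0$. For each vector $v$ in turn, apply Lemma 1 to two coordinates containing its support, and replace $y$ by $y+gv$.

*Step 3.* Return the final vector $\hat z=y$.

**Theorem 1** *If $X\in\mathcal H_n$ and $\lambda_{\max}(|X|)\le1$, then $\hat z\in\Omega_\infty^n$ and $\mathrm E[\hat z\hat z^H]=I+X$. In particular, $I+X\in\mathrm{CUT}_\infty^n$.*

*Proof* The vector formed from the pair $i<j$ has $v_i\bar v_j=x_{ij}$, $|v_i|^2=|x_{ij}|r_j/r_i$ and $|v_j|^2=|x_{ij}|r_i/r_j$. Hence $\sum_vvv^H=I+X$. Each update adds exactly $|v_j|^2$ to $|y_j|^2$, so $|\hat z_j|=1$ for all $j$. Moreover,

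$$\mathrm E[(y+gv)(y+gv)^H\mid y]=yy^H+vv^H.\tag{4}$$

Summing over the updates completes the proof. □

The hypothesis is necessary if the conclusion is to hold for every choice of phases, since $I-|X|$ must then be positive semidefinite.

*Remarks* The theorem does not extend to sums of matrices $vv^H$ in which each $v$ has three nonzero entries. Let $C$ be a skew-symmetric $4\times4$ matrix with off-diagonal entries $\pm1$ and $C^2=-3I$. Then $P=\frac12(I+\mathrm iC/\sqrt3)$ is a projection of rank two. Let $P_j$ be the outer product of its $j$th column with itself. The correlation matrix $2P$ equals $\sum_j(P-2P_j)$, where $P-2P_j\succeq0$ has rank one and zero $j$th row.

On the other hand, the Gram matrix of the $P_j$ has diagonal entries $1/4$ and off-diagonal entries $1/12$. So the $P_j$ span the Hermitian operators on the range of $P$, and $2P$ is the only such operator with unit diagonal. That range therefore contains no $z\in\Omega_\infty^4$, and $2P\notin\mathrm{CUT}_\infty^4$.

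## 3 Continuous problems where $Q$ has zero diagonal

We first put (3) in dual form.

**Lemma 2** *For every nonnegative $A\in\mathcal H_n$,*

$$\gamma(A)=\max\{\operatorname{tr}(AM):\ M\in\mathcal H_n\text{ nonnegative},\ M\preceq I\}.\tag{5}$$

*Proof* The dual of this semidefinite program minimizes $\operatorname{tr}B$ over real $B\succeq0$ with $b_{ij}\ge a_{ij}$ for $i\ne j$. Both programs are strictly feasible, so their values agree and are attained. If $B$ is feasible, then $d_i=b_{ii}$ is feasible in (3). If $d$ is feasible in (3), then $b_{ij}=\sqrt{d_id_j}$ defines a feasible $B$. □

We can now prove our main result. Inequalities between matrices of moduli are entrywise.

**Theorem 2** *For every nonnegative $A\in\mathcal H_n$,*

$$\min_{Q\in\mathcal H_n,\ |Q|\ge A}w_\infty(Q)=\min_{Q\in\mathcal H_n,\ |Q|\ge A}w_{\rm SDP}(Q)=\gamma(A).$$

*Proof* Let $|Q|\ge A$ and let $M$ attain (5). Put $x_{ij}=m_{ij}q_{ij}/|q_{ij}|$, with $x_{ij}=0$ when $q_{ij}=0$. Then $\lambda_{\max}(|X|)\le\lambda_{\max}(M)\le1$, and Theorem 1 gives

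$$w_{\rm SDP}(Q)\ge w_\infty(Q)\ge\mathrm E[\hat z^HQ\hat z]=\sum_{i,j}|q_{ij}|m_{ij}\ge\gamma(A).$$

Conversely, let $d$ attain (3), put $v_i=\sqrt{d_i}$, and take $Q=\operatorname{Diag}(d)-vv^T$. Then $Q\in\mathcal H_n$ and $|Q|\ge A$. Every $Z$ feasible in (2) satisfies $\operatorname{tr}(QZ)=\sum_id_i-v^TZv\le\gamma(A)$. □

Once $M$ is known, no randomness is needed to reach the bound. By (4), it suffices to choose at each update the value of $g$ that makes $y^HQy$ larger.

**Corollary 1** *Let $Q\in\mathcal H_n$, where $n\ge2$, and let $m=\max_{i,j}|q_{ij}|$. Then*

$$w_\infty(Q)\ge\sqrt{\frac n{n-1}}\,\|Q\|_F,\qquad w_\infty(Q)\ge\sqrt{\|Q\|_F^2+2m^2}.$$

*The first bound is tight for every $n$, also for $w_{\rm SDP}$.*

*Proof* If $d$ attains $\gamma=\gamma(|Q|)$, then $\gamma^2=(\sum_id_i)^2\ge\|Q\|_F^2+\sum_id_i^2$. The last sum is at least $\gamma^2/n$, and also at least $2m^2$. For tightness, let $J$ be the all-ones matrix. Then $w_{\rm SDP}(I-J)\le n$ and $\|I-J\|_F^2=n(n-1)$. □

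Theorem 2 can be far stronger than its corollary. If $|Q|$ is the adjacency matrix of a perfect matching, then $\gamma(|Q|)=n$, while $\|Q\|_F=\sqrt n$.

## 4 Discrete problems where $k=3$ or $k=4$

We begin with three lemmas that hold for every finite $k\ge3$. Fix $\beta\ge1$, and suppose that the inequality $\beta w_k(Q)\ge\|Q\|_F$ fails for some Hermitian matrix with zero diagonal. A *minimal counterexample* is such a matrix of least order $n$, scaled so that $\|Q\|_F=1$. It has no zero row. For a minimal counterexample we write

$$a_{ij}=|q_{ij}|,\qquad m=\max_{i,j}a_{ij},\qquad R_i=\sum_ja_{ij}^2,\qquad u_{ij}=-(Q^2)_{ij}.$$

Thus $\sum_iR_i=1$, $0<R_i\le1/2$ and $m\le1/\sqrt2$. When a pair $i\ne j$ is fixed, we drop the subscripts from $q$, $a$ and $u$.

**Lemma 3** *For $i\ne j$, $\zeta\in\Omega_k$ and $x=\operatorname{Re}(\zeta q)$, a minimal counterexample satisfies*

$$2\beta x<1,\qquad\operatorname{Re}(\zeta u)>\beta x-\beta^2x^2-a^2/2.\tag{6}$$

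*Proof* The substitution $z_j=\zeta z_i$ turns the objective into $2x$ plus the form of a matrix $Q'\in\mathcal H_{n-1}$. Here $q'_{li}=q_{li}+\zeta q_{lj}$ for $l\ne i,j$, and the entries outside row and column $i$ are unchanged. Hence

$$\|Q'\|_F^2=1-2a^2-4\operatorname{Re}(\zeta u).$$

By minimality, $\|Q'\|_F\le\beta w_k(Q')\le\beta(w_k(Q)-2x)<1-2\beta x$. This gives the first claim, and squaring gives the second. □

**Lemma 4** *Suppose that $a>0$ and that the set $\{\zeta q:\zeta\in\Omega_k\}$ contains both points $ae^{\mathrm i(\phi\pm\alpha)}$, where $|\phi|\le\alpha<\pi/2$. Then $|u|>a(\beta-La)$, where*

$$L=\frac{\cos\phi}{\cos\alpha}\Big(\beta^2(\cos^2\alpha+\sin^2\phi)+\frac12\Big).$$

*Proof* Choose $\theta\in\{\phi-\alpha,\phi+\alpha\}$ at random so that $\mathrm E\sin\theta=0$, and let $\zeta q=ae^{\mathrm i\theta}$. Since $\cos(\theta-\phi)=\cos\alpha$, we have $|\mathrm E\zeta|=\mathrm E\cos\theta=\cos\alpha/\cos\phi$. Both values of $\theta$ satisfy

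$$\cos^2\theta-2\cos\alpha\cos\phi\cos\theta+\cos^2\alpha-\sin^2\phi=0,$$

so $\mathrm E\cos^2\theta=\cos^2\alpha+\sin^2\phi$. Now take expectations in (6) and divide by $|\mathrm E\zeta|$. □

Bounds of this type constrain the row norms.

**Lemma 5** *Let $b\ge1$, $1\le\Lambda\le2.03$ and $\mu=\Lambda-1$. Suppose that a minimal counterexample satisfies*

$$|u_{ij}|>a_{ij}(b-\Lambda a_{ij})\qquad\text{whenever }a_{ij}>0.\tag{7}$$

(a) *We have $m(b-\mu m)<\max_iR_i<1-(b-\mu m)^2$.*

(b) *Fix a row $i$ in which $\Lambda a_{ij}\le b$ for all $j$. Put $R=R_i$ and, for $j\ne i$,*

$$p_j=a_{ij}^2/R,\qquad e_j=R_j-p_j\big(b^2-(\Lambda^2-1)R\big).$$

*Then $p_j<1$, and*

$$\frac{e_j}R>\frac{p_j}{1-p_j}\Big(\Lambda-b\sqrt{p_j/R}\Big)^2,\qquad\sum_{j\ne i}e_j=1-b^2+(\Lambda^2-2)R.\tag{8}$$

*In particular, $(\Lambda^2-2)R>b^2-1$.*

*Proof* By the Cauchy–Schwarz inequality,

$$|u|^2\le(R_i-a^2)(R_j-a^2).\tag{9}$$

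A second application gives $\sqrt{R_iR_j}\ge|u|+a^2$. Hence

$$\sqrt{R_iR_j}>a(b-\mu a),\tag{10}$$

which also holds when $a=0$. Taking $a=m$ gives the lower bound in (a). Since $\mu m<b$, we may square (10) and sum over $j\ne i$. This yields $R_i(1-R_i)>R_i(b-\mu m)^2$, which is the upper bound.

For (b), the formula for the sum follows from $\sum_jp_j=1$. If $p_j=0$, then $e_j=R_j>0$. Otherwise, write $p=p_j$. By (7) and (9), we have $p<1$ and

$$R_j>pR+\frac p{1-p}\big(b-\Lambda\sqrt{pR}\big)^2.$$

It remains to substitute the identity

$$\big(b-\Lambda\sqrt{pR}\big)^2=(1-p)(b^2-\Lambda^2R)+\big(\Lambda\sqrt R-b\sqrt p\big)^2.\qquad\square$$

**Theorem 3** *We have $c_3=1/\sqrt2$ and $c_4=\sqrt{2/3}$.*

*Proof* For $Q=I-J$, the objective is $n-|\sum_jz_j|^2$. Thus $w_3=1$ when $n=2$, and $w_4=2$ when $n=3$. These examples give the upper bounds. For each lower bound, we rule out a minimal counterexample.

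*The case $k=3$, $\beta=\sqrt2$.* We claim that (7) holds with $b=\sqrt{3/2}$ and $\Lambda=2$. Choose $\zeta$ so that $\zeta q=ae^{\mathrm i\theta}$ with $|\theta|\le\pi/3$. By symmetry, assume that $\theta\ge0$.

If $\theta\le\pi/6$, then $\sqrt3a/2\le x<1/(2\sqrt2)$. The function $\sqrt2x-2x^2$ increases on this range, so (6) gives the claim.

Otherwise, put $\theta_1=\theta$ and $\theta_2=\theta-2\pi/3$, and write $e^{\mathrm i\pi/6}=\lambda_1e^{\mathrm i\theta_1}+\lambda_2e^{\mathrm i\theta_2}$ with $\lambda_1,\lambda_2\ge0$. Projecting onto the direction $\theta-\pi/3$ gives $\lambda_1+\lambda_2=2\sin\theta$. Since $e^{2\mathrm i\theta_l}=e^{3\mathrm i\theta}e^{-\mathrm i\theta_l}$, we also have $\sum_l\lambda_l\cos2\theta_l=\cos(3\theta-\pi/6)$. Combining the two instances of (6) with weights $\lambda_l$, we obtain

$$|u|>\sqrt{3/2}\,a-\big[3\sin\theta+\cos(3\theta-\pi/6)\big]a^2.$$

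The bracket equals $2$ at $\theta=\pi/6$. Its derivative $3\cos\theta-3\cos(3\theta-2\pi/3)$ is nonpositive on $[\pi/6,\pi/3]$, because $|3\theta-2\pi/3|\le\theta$ there. This proves the claim.

If $n\ge4$, some row has $R\le1/4$. Its entries have modulus at most $1/2$, so Lemma 5(b) applies and gives $R>1/4$, a contradiction. If $n=3$, let $a_1\ge a\ge a_3$ be the three moduli, so that $0<a\le1/2$. The pair with modulus $a$ satisfies

$$|u|^2=a_1^2a_3^2\le a^2(a_1^2+a_3^2-a^2)=a^2(\tfrac12-2a^2)\le a^2\big(\sqrt{3/2}-2a\big)^2,$$

where the last step is $(1-\sqrt6a)^2\ge0$. This contradicts (7). Finally, if $n=2$, then $w_3(Q)\ge2m\cos(\pi/3)=1/\sqrt2$.

*The case $k=4$, $\beta=\sqrt{3/2}$.* Apply Lemma 4 with $\alpha=\pi/4$. With $c=\cos\phi$, we have $L=\sqrt2c(\frac{11}4-\frac32c^2)$, whose maximum is $\sqrt{1331}/18<2.03$. Thus (7) holds with $b=\sqrt{3/2}$ and $\Lambda=2.03$.

Lemma 5(b) applies to each row with $R\le1/4$, so every row has $R>0.235$. Hence $n\le4$. If $n=4$, then $1/4\le\max_iR_i<0.295$. The upper bound in Lemma 5(a) now forces $m>0.348$. But the concave function $m(b-1.03m)$ exceeds $0.3$ at both ends of $[0.348,1/\sqrt2]$, contradicting the lower bound.

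It remains to prove the inequality for $n\le3$. After padding with zeros, put $(q_1,q_2,q_3)=(q_{12},q_{23},q_{31})$ and $q_l=x_l+\mathrm iy_l$. Then $w_4(Q)=2T$, where

$$T=\max\Big\{\sum_l\operatorname{Re}(\zeta_lq_l):\ \zeta_l\in\Omega_4,\ \zeta_1\zeta_2\zeta_3=1\Big\}.$$

Multiplying the $q_l$ by a feasible triple does not change $T$. For the triples $(1,1,1)$, $(1,\mathrm i,-\mathrm i)$, $(-\mathrm i,1,\mathrm i)$ and $(\mathrm i,-\mathrm i,1)$, the products of the three resulting real parts are

$$x_1x_2x_3,\qquad-x_1y_2y_3,\qquad-y_1x_2y_3,\qquad-y_1y_2x_3.$$

These four numbers have a nonpositive product, so they are not all negative. Changing two signs if necessary, we may therefore assume that $x_1,x_2,x_3\ge0$. Then $\sum_lx_l^2\le(\sum_lx_l)^2\le T^2$.

Taking $\zeta_2,\zeta_3\in\{\pm\mathrm i\}$ gives $|y_2|+|y_3|\le T+x_1$. Also $|y_l|\le T$ for each $l$, since negating two entries of a triple preserves feasibility. It follows that $y_2^2+y_3^2\le T^2+x_1^2$. Adding the three inequalities of this form gives $\sum_ly_l^2\le2T^2$. Therefore $\|Q\|_F^2\le6T^2=\frac32w_4(Q)^2$, as required. □

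As an application, consider MAX-3-CUT with real edge weights $W_e$, and let $Q$ be the negative of the weighted adjacency matrix. The tripartition encoded by $z\in\Omega_3^n$ has weight $\frac23\sum_eW_e+\frac13z^HQz$.

**Corollary 2** *Every graph with real edge weights has a 3-cut of weight at least*

$$\frac23\sum_eW_e+\frac13\Big(\sum_eW_e^2\Big)^{1/2}.$$

*The bound is attained by a single positive edge.*

*Remarks* For real $Q$, the value $w_4(Q)$ equals the maximum over sign vectors. Indeed, up to a common phase, the points of $\Omega_4^n$ are $(\xi+\mathrm i\eta)/\sqrt2$ with $\xi,\eta\in\{\pm1\}^n$. The case $k=4$ is thus a Hermitian extension of the inequality conjectured in [4].

## 5 Discrete problems where $k\ge7$

In this section $k\ge7$ is finite, $\beta=1$, and $Q$ is a minimal counterexample. We use the continuous result to show that $n\ge5$, and contraction to show that $n\le4$.

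**Lemma 6** *We have $m<0.51$ and $n\ge5$.*

*Proof* Put $\alpha=\pi/k$. Since the diagonal vanishes, the objective is real-affine in each variable. Hence $w_k$ is unchanged if the variables range over the polygon $\operatorname{conv}\Omega_k$. This polygon contains the disc of radius $\cos\alpha$, so

$$w_k(Q)\ge\cos^2(\pi/k)\,w_\infty(Q).\tag{11}$$

By Corollary 1, $\cos^2(\pi/7)\sqrt{1+2m^2}<1$, which gives $m<0.51$.

Next, multiply an optimal continuous solution $z$ by a common uniformly random phase, and scale its $j$th coordinate by the factor $\rho_j>0$ that puts it on the boundary of the polygon. Each $\rho_j$ is distributed as $\rho=\cos\alpha/\cos\phi$, with $\phi$ uniform on $[-\alpha,\alpha]$. Let $\sigma^2$ be the variance of $\rho$. Since $|\operatorname{Cov}(\rho_i,\rho_j)|\le\sigma^2$ and $\sum_{i,j}a_{ij}\le\sqrt{n(n-1)}$, Corollary 1 gives

$$w_k(Q)\ge(\mathrm E\rho)^2w_\infty(Q)-\sigma^2\sum_{i,j}a_{ij}\ge\sqrt{\frac n{n-1}}\,\big(\mathrm E\rho^2-n\sigma^2\big).$$

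Direct integration yields

$$\mathrm E\rho^2=\frac{\sin2\alpha}{2\alpha},\qquad\mathrm E\rho=\frac{\cos\alpha}\alpha\ln(\sec\alpha+\tan\alpha).$$

For $k=7$, we have $0.871<\mathrm E\rho^2<0.8711$ and $\mathrm E\rho>0.9328$, so $\sigma^2<0.001$. For $k\ge8$, we have $\mathrm E\rho^2>0.9$ and $\sigma^2\le(1-\cos\alpha)^2/4<0.002$. In both cases $\mathrm E\rho^2-4\sigma^2>0.867>\sqrt3/2$. Thus $n\le4$ would give $w_k(Q)>1$. □

From now on, we set

$$\Lambda=\sqrt{20}-3=1.47213\ldots,\qquad\mu=\Lambda-1,\qquad\varepsilon=\Lambda^2-2=\tfrac34\mu^2=0.16718\ldots.$$

**Lemma 7** *Inequality (7) holds with $b=1$ and this value of $\Lambda$.*

*Proof* If $k\ge10$, the arguments of the points $\zeta q$ meet both $[20^\circ,56^\circ]$ and $[-56^\circ,-20^\circ]$. On these arcs $\cos^2\theta+\frac12\le1.472\cos\theta$. Indeed, the difference of the two sides is convex in $\cos\theta$, and the inequality holds at the endpoints. Choose one point from each arc, with probabilities such that $\mathrm E\sin\theta=0$. Averaging (6) and dividing by $|\mathrm E\zeta|=\mathrm E\cos\theta$ gives $|u|>a(1-1.472a)$.

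For $k=7,8,9$, let $\theta\in[0,\pi/k]$ be the smallest absolute argument of a point $\zeta q$. Apply Lemma 4 with $(\alpha,|\phi|)=(2\pi/k,\theta)$ if $\theta\le\theta_k$, and with $(\alpha,|\phi|)=(\pi/k,\pi/k-\theta)$ otherwise, where $\theta_k$ is given below.

With $c=\cos\phi$, we have $L=c(\cos^2\alpha+\frac32-c^2)/\cos\alpha$. This increases with $|\phi|$ as long as $c^2>5/6$, which covers all the values used. It therefore suffices to evaluate both choices at $\theta=\theta_k$:

| $k$ | $\theta_k$ | $L$ for $\alpha=2\pi/k$ | $L$ for $\alpha=\pi/k$ |
|---|---|---|---|
| 7 | $13.6^\circ$ | $<1.4717$ | $<1.4714$ |
| 8 | $17^\circ$ | $<1.4681$ | $<1.4683$ |
| 9 | $18.8^\circ$ | $<1.4715$ | $<1.4720$ |

All these values are less than $\Lambda$. □

**Theorem 4** *For every $k\ge7$, every $n$ and every $Q\in\mathcal H_n$, we have $w_k(Q)\ge\|Q\|_F$. Moreover, $c_k=1$.*

*Proof* The matrices $I-J$ show that $c_k\le1$, and $k=\infty$ is covered by Corollary 1. Suppose that a minimal counterexample exists, and let $R_h=\max_iR_i$.

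By Lemmas 5(a) and 7, $m(1-\mu m)+(1-\mu m)^2<1$. This rearranges to

$$m>\frac{1-2\mu}{\mu(1-\mu)}=\frac1{\sqrt{20}},\qquad\text{so that}\qquad R_h>m(1-\mu m)>\frac15.$$

By Lemma 6, $\Lambda m<1$, so Lemma 5(b) applies to every row. In its notation,

$$e_j=R_j-p_j\big(1-(1+\varepsilon)R\big)>0,\qquad\sum_{j\ne i}e_j=\varepsilon R.\tag{12}$$

Note that $1-(1+\varepsilon)R>0$, since $R\le1/2$.

We first show that every row has $R\ge0.038$. For a row with $R<0.038$, the bound $e_h\le\varepsilon R$ gives

$$p_h\big(1-(1+\varepsilon)R\big)>\tfrac15-\varepsilon R\ge\tfrac15\big(1-(1+\varepsilon)R\big).$$

Thus $p_h>1/5$. But then (8) yields $e_h/R>\frac14(\sqrt{0.2/0.038}-\Lambda)^2>0.168>\varepsilon$, contrary to (12).

Now apply Lemma 5(b) to row $h$, so that $R>1/5$. We claim that $e_j>\varepsilon R/4$ for every $j\ne h$. Write $p=p_j$ and $t=a_{hj}/R=\sqrt{p/R}$. Since $R_j\le R$, inequality (10) gives $t<1+\mu p$. As $p=a_{hj}t$, it follows that $p<m/(1-\mu m)<3/4$. There are three cases.

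*Case 1: $1/4\le p<3/4$.* Here $\Lambda-t>\mu(1-p)$, so (8) gives

$$e_j/R>\mu^2p(1-p)\ge3\mu^2/16=\varepsilon/4.$$

*Case 2: $0.038\le p<1/4$.* Put $s=\sqrt p$. Then $t<\sqrt5s<\Lambda$, so by (8) it suffices to show that

$$s(\Lambda-\sqrt5s)-\tfrac12\sqrt{\varepsilon(1-s^2)}\ge0.$$

The left side has second derivative $-2\sqrt5+\frac12\sqrt\varepsilon(1-s^2)^{-3/2}$, which is negative for $0\le s\le1/2$. It vanishes at $s=1/2$ and exceeds $0.001$ at $s=\sqrt{0.038}$. The inequality follows by concavity.

*Case 3: $p<0.038$.* Since $R_j\ge0.038$, equation (12) gives $e_j>0.038(1+\varepsilon)R>\varepsilon R/4$.

This proves the claim. Summing over $j$ and using (12), we obtain $n-1<4$, which contradicts Lemma 6. □

## 6 Conclusion

For Hermitian forms with zero diagonal, the continuous problem and its SDP relaxation obey exactly the same lower bounds among those that are nondecreasing in the moduli. For the dimension-free Frobenius bound, seven phases already do as well as the relaxation, while three or four do not.

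We have not determined $c_5$ and $c_6$. Inequality (11) holds for all $k\ge3$ and gives $\cos^2(\pi/k)\le c_k\le1$, and we expect both constants to equal $1$. It would also be interesting to find the analogue of $\gamma$ for each finite $k$.
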